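# On redundant submodular inequalities, lattices, and pseudolattices

Claude

*Autonomous unpublished manuscript*

We ask which of the inequalities defining submodularity follow from the others. On a lattice of finite length, an inequality does so if and only if it is the sum of two others, and this can be read off from the partial order. We obtain the facets of the cone of submodular functions on every finite lattice, and an irredundant form of the theorems of Topkis and Dietrich–Hoffman on products. For finite pseudolattices we answer the question when uncrossing is confluent, as it is under the hypotheses of the Dietrich–Hoffman greedy theorem. For arbitrary finite pseudolattices we show that it is P-complete.

## 1. Introduction

A real function $r$ on a lattice is *submodular* if

$$r(a\vee b)+r(a\wedge b)\le r(a)+r(b) \tag{1}$$

for all $a,b$. This is the hypothesis under which several greedy algorithms solve linear programs, and one seldom has to verify every instance of it. For a Monge matrix, adjacent rows and adjacent columns suffice. For a product of chains, Topkis [1] showed that it suffices to vary two coordinates at a time. Dietrich and Hoffman [2, Theorem 3] treated products of arbitrary lattices. There it suffices to check (1) when $a$ and $b$ differ in one coordinate, and when they differ in two coordinates and are comparable in each.

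That theorem does not say what must be checked inside a factor, or whether its list can be shortened. The same paper also extends its greedy theorem to *pseudolattices*, where $a\vee b$ and $a\wedge b$ are merely designated upper and lower bounds. We ask, in both settings, exactly which instances of (1) are needed.

For lattices of finite length, the answer is that the familiar reason for redundancy is the only one. An inequality follows from the rest just when it is the sum of the two adjacent Monge inequalities of a $2\times 3$ sublattice (Theorem 1). No distributivity, modularity, or rank function is assumed. Section 4 applies this to products and to some well-known classes of lattices.

For pseudolattices the situation divides. If the pseudolattice is finite and the result of uncrossing three elements does not depend on the order of the steps, there is again a simple criterion (Theorem 3). This covers every finite pseudolattice satisfying the hypotheses of the greedy theorem of [2] (Theorem 4). Without such an assumption, the problem is as hard as linear programming, even when the order is a distributive lattice and $\vee$ is its true join (Theorem 5).

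## 2. Definitions; earlier work

A partially ordered set $L$ has *finite length* if the lengths of its chains are bounded. We then write $h(x)$ for the greatest length of a chain with top $x$. We say that $y$ *covers* $x$ if $x<y$ and nothing lies strictly between them. The interval $[x,y]$ is $\{z: x\le z\le y\}$, and the *open interval* is $[x,y]$ with its ends removed. The *comparability graph* of a subset joins any two of its elements that are comparable.

A *pseudolattice* is a partially ordered set with commutative operations $\vee$ and $\wedge$ such that $a\wedge b\le a,b\le a\vee b$. On comparable elements these operations are required to be the maximum and minimum. In a lattice they are the least upper and greatest lower bounds.

By a *pair* we always mean an unordered pair of incomparable elements, since (1) is trivial otherwise. With $e_x$ the unit vector of $x$, put

$$\sigma(a,b)=e_a+e_b-e_{a\vee b}-e_{a\wedge b}.$$

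The *slack* of $r$ at $\{a,b\}$ is $r(a)+r(b)-r(a\vee b)-r(a\wedge b)$. A pair is *essential* if some function has negative slack there and nonnegative slack at every other pair. Otherwise it is *redundant*. A *derivation* of $\{a,b\}$ is an expression of $\sigma(a,b)$ as a nonnegative combination of the vectors of other pairs. A pair is a *square* if its two elements cover a common element and are covered by a common element.

Suppose $L$ is finite. By Farkas' lemma, a pair is redundant if and only if it has a derivation. The cone of submodular functions is full-dimensional, because $-3^{h}$ has positive slack everywhere (Lemma 1), and distinct pairs have nonproportional vectors. Hence the essential pairs correspond bijectively to the facets of this cone.

The essential pairs are known to be the squares for Boolean lattices [3], and more generally for finite distributive lattices, by Grabisch and Kroupa [4, Theorem 7.1] and Makhlin [5, Theorem 2.3]. Makhlin also obtained this for a family of pseudolattices that interpolate between the ideals and the antichains of a partially ordered set. On modular lattices the squares are known to suffice [6, Lemma 2.7]. Promislow and Young [7] studied the extreme rays of the cone on finite lattices. Chan, Thakor, and Grant [8] found minimal descriptions for the related cones in which $r$ is also required to be increasing. We know of no earlier determination of the essential pairs of a general lattice.

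We need two lemmas, valid in every pseudolattice of finite length. An *up-set* is a set containing everything above each of its members.

### Lemma 1

*Let $V$ be an up-set, and let $g_V(x)=-3^{h(x)}$ for $x\in V$ and $g_V(x)=0$ otherwise. The slack of $g_V$ at a pair $\{c,d\}$ is at least 1 if $c\vee d\in V$, and is 0 otherwise.*

### Proof

If $c\vee d\notin V$, none of the four elements involved is in $V$. Otherwise the slack is at least $3^{h(c\vee d)}-3^{h(c)}-3^{h(d)}$. This is a positive integer, because $h(c)$ and $h(d)$ are less than $h(c\vee d)$. $\square$

Whenever a pair $\{a,b\}$ is under discussion, we write

$$w=a\wedge b,\qquad j=a\vee b,$$

and we call a pair $\{c,d\}$ *inner* if $w\le c\wedge d$ and $c\vee d\le j$.

### Lemma 2

*If a bounded function $r$ has negative slack at $\{a,b\}$ and nonnegative slack at every other inner pair, then $\{a,b\}$ is essential.*

### Proof

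Apply Lemma 1 to the up-set $\{x:x\not\le j\}$, and apply it in the reversed order to $\{x:x\not\ge w\}$. The sum $\varphi$ of the two functions has slack 0 at inner pairs and at least 1 at all others. For $K\ge 4\sup|r|$, the function $r+K\varphi$ violates (1) only at $\{a,b\}$. $\square$

## 3. Lattices

By a $2\times3$ *sublattice* we mean a sublattice isomorphic to the product of chains $\{0,1\}\times\{0,1,2\}$. Its *far corners* are the elements corresponding to $(1,0)$ and $(0,2)$.

### Theorem 1

*Let $L$ be a lattice of finite length. For a pair $\{a,b\}$, the following are equivalent:*

*(a) $\{a,b\}$ is redundant.*

*(b) $\sigma(a,b)$ is the sum of the vectors of two other pairs.*

*(c) $a$ and $b$ are the far corners of a $2\times3$ sublattice.*

*(d) In the comparability graph of the open interval from $w$ to $j$, a path of at most three edges joins $a$ to $b$.*

*Equivalently, $\{a,b\}$ is essential if and only if*

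$$w<x\le a \ \text{ implies }\ x\vee b=j,\qquad\text{and}\qquad w<y\le b\ \text{ implies }\ a\vee y=j. \tag{2}$$

*Moreover, the vector of every pair is a finite sum of vectors of essential pairs. Thus $r$ is submodular as soon as (1) holds for the essential pairs.*

Note that (d) is self-dual and depends only on $[w,j]$, so the same is true of (2). An essential pair need not be a square, and its elements need not lie in different components of the open interval. In the face lattice of a quadrilateral, two opposite edges are at distance four, and they form an essential pair.

### Proof

We first check that (d) is the negation of (2). The elements $a,b$ are incomparable and have no common upper or lower bound in the open interval, so their distance is at least three. By transitivity, a shortest path alternates in direction. A shortest path with three edges therefore has the form $a>x<y>b$, or the same form with $a$ and $b$ exchanged. In the first case $w<x\le a$ and $x\vee b\le y<j$, contrary to (2), and the second case is symmetric. Conversely, if $w<x\le a$ and $x\vee b<j$, then $a,\ x,\ x\vee b,\ b$ is a path as in (d).

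Suppose (2) fails, say $w<x\le a$ and $y=x\vee b<j$. Put $x'=y\wedge a$. Then $w<x\le x'<a$ and $b<y<j$, and

$$x'\wedge b=w,\qquad x'\vee b=y,\qquad a\wedge y=x',\qquad a\vee y=j.$$

So the chains $w<x'<a$ and $b<y<j$ form a $2\times3$ sublattice with far corners $a,b$. This is (c). In any such sublattice, with this notation,

$$\sigma(a,b)=\sigma(x',b)+\sigma(a,y). \tag{3}$$

Hence (c) implies (b), and (b) clearly implies (a).

It remains to prove that a pair satisfying (2) is essential. We construct the function required by Lemma 2 from three pieces.

For the first piece, let

$$\psi(z)=-[z\ge a]-[z\ge b]-[z\le a]-[z\le b],$$

where a bracket is 1 if its statement is true and 0 otherwise. Each of the four terms is submodular. For example, if both $c,d\ge a$, then $c\wedge d$ and $c\vee d$ are above $a$; if just one of them is, then $c\vee d$ still is. Call an inner pair *regular* if $\psi$ has slack 0 there. The pair $\{a,b\}$ is regular.

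Let $\{c,d\}$ be regular with $c\vee d=j$. Since $-[z\ge a]$ has slack 0, one of $c,d$ is above $a$. Likewise one of them is above $b$. Neither is above both, because $c,d<j$. This and the dual argument give, for regular pairs and after naming $c,d$ suitably,

$$c\vee d=j \ \text{ implies }\ c\ge a,\ d\ge b; \tag{4}$$

$$c\wedge d=w \ \text{ implies }\ c\le a,\ d\le b. \tag{5}$$

The only regular pair with both $c\vee d=j$ and $c\wedge d=w$ is therefore $\{a,b\}$. Indeed, the member above $a$ cannot be below $b$, so it equals $a$, and the other equals $b$.

For the second piece, consider the up-set

$$V=\{z:\ z\wedge a\not\le w\ \text{ and }\ z\wedge b\not\le w\}.$$

Let $\theta$ agree with $g_V$, except that $\theta(j)=0$. We claim that, at a regular pair $\{c,d\}$, the slack of $\theta$ is

$$0\ \text{ if } c\vee d=j;\qquad \ge 0\ \text{ if } c\vee d<j;\qquad \ge 1\ \text{ if } c\vee d<j \text{ and } c\wedge d=w. \tag{6}$$

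Suppose $c\vee d=j$, and name $c,d$ as in (4). If $c\wedge b>w$, then (2) gives $c\ge a\vee(c\wedge b)=j$, which is false. So $c\wedge b=w$, and $c\notin V$. Symmetrically $d\notin V$, and hence $c\wedge d\notin V$. Thus $\theta$ vanishes at all four elements.

Suppose $c\vee d<j$. Then $\theta=g_V$ at all four elements, and Lemma 1 gives nonnegative slack. If also $c\wedge d=w$, then (5) gives $w<c\le a$ and $w<d\le b$. Hence $c\vee d\in V$, and the slack is at least 1. This proves (6).

The third piece is the function $[z=w]$. At an inner pair its slack is $-1$ if $c\wedge d=w$, and 0 otherwise. By (6), the bounded function

$$r_1(z)=\theta(z)+[z=w]$$

has slack $-1$ at $\{a,b\}$ and nonnegative slack at every other regular pair. At an inner pair that is not regular, $\psi$ has slack at least 1. So $r_1+K\psi$ satisfies the hypothesis of Lemma 2 when $K\ge4\sup|r_1|$, and $\{a,b\}$ is essential.

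Finally, the two pairs on the right of (3) have intervals $[w,y]$ and $[x',j]$, both of smaller length than $[w,j]$. Induction on this length gives the last assertion of the theorem. $\square$

In particular, the complete system (1) on a lattice of finite length is irredundant if and only if the lattice has no $2\times3$ sublattice.

## 4. Products of lattices; special classes

We now return to the theorems of [1] and [2]. The greedy algorithm for products of chains also works on sublattices [9], so we allow certain sublattices here as well. A *fiber* of $L\subseteq L_1\times\cdots\times L_k$ is the set of elements of $L$ with prescribed values in all coordinates but one.

### Theorem 2

*Let $L$ be a sublattice, of finite length, of a product of lattices $L_1\times\cdots\times L_k$. Assume that whenever one element of $L$ covers another in $L$, they differ in just one coordinate. Then the essential pairs of $L$ are exactly*

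*(a) the essential pairs of the fibers, and*

*(b) the squares of $L$ whose two elements differ in exactly two coordinates.*

The assumption holds for the whole product. In that case, (b) says that $a_i$ covers $b_i$ for one index $i$, that $b_{i'}$ covers $a_{i'}$ for another index $i'$, and that the remaining coordinates agree. So, for factors of finite length, the two-coordinate condition of [2, Theorem 3] is needed only for covers, and its one-coordinate condition is needed only for pairs satisfying (2) in a factor. None of these inequalities can be dropped.

### Proof

A square satisfies (2). A pair in a fiber has the same interval in the fiber as in $L$. So the listed pairs are essential.

Conversely, let $\{a,b\}$ be essential. Choose $x\le a$ covering $w$, and let $i$ be the coordinate in which $x$ differs from $w$. By (2), $j=x\vee b$ agrees with $b$ outside coordinate $i$. Therefore $a=a\wedge j$ agrees with $w=a\wedge b$ outside coordinate $i$. Similarly, $b$ agrees with $w$ outside some coordinate $i'$.

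If $i=i'$, then $[w,j]$ lies in a fiber and we have (a). Suppose $i\ne i'$. Then $b_i=w_i$, so $x_i=(x\vee b)_i=j_i=a_i$, and $x=a$. Thus $a$ covers $w$, and likewise $b$ covers $w$. For $z\in[w,j]$, we have $z_i=(z\wedge a)_i$ and $z\wedge a\in\{w,a\}$, so $z_i$ has only two possible values. The same holds for $z_{i'}$, and the other coordinates are fixed. Hence $[w,j]=\{w,a,b,j\}$, and we have (b). $\square$

The next corollary shows how far the known descriptions by squares can be carried. We use the following facts about lattices of finite length [10]. Such a lattice is *upper semimodular* if $a\vee b$ covers $a$ and $b$ whenever both cover $a\wedge b$. Equivalently, $x\vee b$ covers $b$ whenever $x$ covers $x\wedge b$. It is modular if and only if it and its dual are upper semimodular.

### Corollary 1

*Let $L$ be a lattice of finite length. The essential pairs are exactly the pairs covered by a common element if and only if $L$ is upper semimodular. They are exactly the squares if and only if $L$ is modular.*

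### Proof

Two elements covering a common element satisfy (2). By duality, so do two elements covered by a common element. Hence, if every essential pair is covered by its join, $L$ is upper semimodular.

Conversely, let $L$ be upper semimodular and let $\{a,b\}$ be essential. Choose $x\le a$ covering $w$. Then $j=x\vee b$ covers $b$, and symmetrically $j$ covers $a$. This proves the first statement. The second follows from the first and its dual. $\square$

This settles, for instance, partition lattices and the lattices of flats of matroids.

A lattice is *join-semidistributive* if $t\vee a=t\vee b$ implies $t\vee a=t\vee(a\wedge b)$. The weak order of a finite Coxeter group has this property. Furthermore, if distinct elements $x,y$ of the weak order cover $w$, then $[w,x\vee y]$ is a *polygon*: its open interval consists of two nonempty chains, called its sides, with no comparabilities between them [11].

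### Corollary 2

*In the weak order of a finite Coxeter group, the essential pairs are exactly the pairs lying on opposite sides of a polygon.*

### Proof

Such pairs are essential by Theorem 1(d). Conversely, let $\{a,b\}$ be essential, choose $x\le a$ and $y\le b$ covering $w$, and put $t=x\vee y$. By (2), $t\vee a=t\vee b=j$. Hence $j=t\vee w=t$. So $[w,j]$ is a polygon, and the incomparable elements $a,b$ lie on opposite sides of it. $\square$

For permutations of $n\ge3$ letters, there are $n!(n-2)/6$ hexagons, each giving four pairs, and $n!(n-2)(n-3)/8$ quadrilaterals, each giving one. The submodular cone therefore has $n!\,(n-2)(3n+7)/24$ facets.

## 5. Confluent pseudolattices

The proof of Theorem 1 uses least upper and greatest lower bounds throughout. For the pseudolattices of [2], we use uncrossing instead.

An *uncrossing step* on a finite multiset of elements replaces a pair $\{c,d\}$ by $c\wedge d$ and $c\vee d$. It subtracts $\sigma(c,d)$ from the multiplicity vector. By Lemma 1, it increases the sum of the values of $3^h$. In a finite pseudolattice, every sequence of steps therefore terminates, and it can be continued until the multiset is a chain. Call the pseudolattice *confluent* if, for each multiset of three elements, the final chain does not depend on the steps chosen.

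A lattice order is not required. For example, take $m<a,b<c,d<M$, with only $\{a,b\}$ and $\{c,d\}$ incomparable. Any choice of designated bounds is confluent, since no three elements contain both pairs.

### Theorem 3

*In a finite confluent pseudolattice, a pair $\{a,b\}$ is essential if and only if every other element of $[w,j]$ is comparable with both $a$ and $b$.*

The use of a third element of $[w,j]$ in the proof has an algebraic counterpart in Makhlin's comparison of monomials of degree three [5].

### Proof

If the condition holds, $\{a,b\}$ is the only inner pair containing $a$. Lemma 2 then applies to the function $-[z=a]$.

Suppose instead that $z\in[w,j]$ is different from $a$ and $b$ and is incomparable with $a$, say. One step turns $\{a,b,z\}$ into the chain $w\le z\le j$. Start again with the step on $\{a,z\}$ and continue to the end. By confluence we reach the same chain, so

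$$\sigma(a,b)=\sigma(a,z)+\sum_t\sigma(c_t,d_t), \tag{7}$$

where the sum is over the later steps. Since $-3^h$ has positive slack at every pair, $\{a,b\}$ cannot occur on the right of (7). Thus (7) is a derivation. $\square$

The greedy theorem of [2] concerns a pseudolattice $L$, a finite set $U$, and a map $f:L\to2^U$. Conditions (5), (8), and (9) of that paper give the following:

$$\text{for each }u\in U,\text{ the function }x\mapsto[u\in f(x)]\text{ has slack 0 at every pair;} \tag{8}$$

$$f(x)\supseteq f(y)\ \text{ implies }\ x\ge y; \tag{9}$$

$$x<y<z\ \text{ implies }\ f(x)\cap f(z)\subseteq f(y). \tag{10}$$

### Theorem 4

*Let $L$ be a finite pseudolattice.*

*(a) Suppose $L$ is confluent and its order is a lattice order, whose operations may differ from the designated ones. Then that lattice is distributive, and the essential pairs of $L$ are exactly the squares.*

*(b) If some map $f$ satisfies (8), (9), and (10), then $L$ satisfies the hypotheses of (a).*

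Under these hypotheses, the inequalities depend on the designated bounds, but the list of pairs to be checked does not. That the pseudolattices of [2] have a distributive lattice order, with $\vee$ as its join, is due to Faigle and Peis [12]. We include the short argument for completeness.

### Proof

(a) If $\{a,b\}$ and $\{z,b\}$ are pairs, then

$$z\in[a\wedge b,\,a\vee b]\ \text{ and }\ a\in[z\wedge b,\,z\vee b]\quad\text{imply}\quad z=a. \tag{11}$$

Indeed, $\{a,b,z\}$ uncrosses in one step to a chain with middle term $z$, and also to a chain with middle term $a$.

Write $\inf$ and $\sup$ for the true lattice operations. The interval $[c\wedge d,c\vee d]$ always contains $[\inf(c,d),\sup(c,d)]$. A nondistributive lattice has a five-element sublattice in which some element $b$ has two distinct complements $a,z$ [10]. This would contradict (11). So the lattice is distributive, and by Birkhoff's theorem we may regard it as a lattice of sets in which a cover adds one point.

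Let $\{a,b\}$ be essential. An element strictly between $a\cap b$ and $a$, or strictly between $a$ and $a\cup b$, would lie in $[w,j]$ and be incomparable with $b$. Theorem 3 excludes this, and likewise with $a,b$ exchanged. So $\{a,b\}$ is a square.

Conversely, let $a=x\cup\{p\}$ and $b=x\cup\{q\}$ form a square, and let $z\in[w,j]$.

If $q\notin z$, put $z'=z\cup a$. Then $z'\in[w,j]$ is incomparable with $b$, and $z'\cap b\subseteq a\subseteq z'\cup b$. By (11), $z'=a$, that is, $z\subseteq a$.

If $q\in z$, put $z'=z\cap b$. Then $z'\in[w,j]$ is incomparable with $a$, and $z'\cap a\subseteq b\subseteq z'\cup a$. By (11) with $a,b$ exchanged, $z'=b$, that is, $z\supseteq b$.

Symmetrically, $p\notin z$ implies $z\subseteq b$, and $p\in z$ implies $z\supseteq a$. So $z$ is below both $a$ and $b$, above both, or equal to one of them. By Theorem 3, the square is essential.

(b) If $c<t$, then (9) supplies $u\in f(t)\setminus f(c)$, and (10) shows that $u\notin f(x)$ for all $x\le c$. Thus

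$$c<t\quad\text{implies}\quad f(t)\not\subseteq\bigcup_{x\le c}f(x). \tag{12}$$

Also, (8) gives $f(x\vee y)\subseteq f(x)\cup f(y)$ for all $x,y$.

Let $a,b\le c$, and put $t=(a\vee b)\vee c$. Then $t\ge c$ and $f(t)\subseteq f(a)\cup f(b)\cup f(c)$. By (12), $t=c$, so $a\vee b\le c$. Hence $\vee$ is the least upper bound. Since $L$ is finite and has a least element, its order is a lattice order.

By (8), uncrossing preserves the number of members $x$ of a multiset with $u\in f(x)$, for each $u$. It therefore suffices to show that two chains, with repetitions allowed, are equal if they have the same size and the same counts. Let $c,c'$ be their tops, and put $t=c\vee c'$. Every $u\in f(t)$ lies in $f(c)\cup f(c')$, so it has positive count in both chains. By (12), $t=c$ and $t=c'$. Remove the common top and use induction. $\square$

## 6. General pseudolattices

In Theorems 1 and 3, one or two additional elements certify that a pair is redundant. We now show that derivations in a general pseudolattice can be as complicated as solutions of linear programs. For a $k\times n$ matrix $A$ with entries $0,\pm1$, where $k,n\ge1$, put

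$$Q(A)=\Big\{x\in\mathbb R^n:\ x\ge0,\ Ax=0,\ \sum_i x_i=1\Big\}.$$

### Theorem 5

*For every such $A$ there are a pseudolattice with $(2k+2)(2n+2)+1$ elements and a pair in it whose set of derivations is mapped bijectively onto $Q(A)$ by a coordinate projection. The order of the pseudolattice is a distributive lattice, and $\vee$ is its true join.*

*Deciding whether a pair is redundant in a finite pseudolattice, given by its operation tables, is P-complete under logarithmic-space reductions. This remains true for pseudolattices of this kind.*

### Proof

Take a board of unit cells with $2n+1$ rows and $2k+1$ columns. Let $L$ be the set of its grid points, ordered as a product of two chains, with a new least element $\bot$ adjoined. Each rectangle $R$ made of cells has one incomparable pair of corners, and every pair arises in this way. Write $\sigma(R)$ for its vector.

Let $\mathcal R$ be a family of rectangles containing the whole board $T$. Let $\vee$ be the true join. For the pair of $R$, let $\wedge$ be the true meet if $R\in\mathcal R$, and $\bot$ otherwise.

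In a derivation of $\sigma(T)$, the coefficient of $e_\bot$ forces all rectangles outside $\mathcal R$ to have weight 0. For $R\in\mathcal R$, the vector $\sigma(R)$ is the sum of the vectors of its cells, formed with the true operations. These cell vectors are linearly independent: in a nontrivial combination, a maximal upper corner among the cells used cannot cancel. Consequently,

$$\text{the derivations are the nonnegative weightings of }\mathcal R\setminus\{T\}\text{ that cover each cell with total weight 1.} \tag{13}$$

We now choose $\mathcal R$. Give each column $c$ a set $S_c\subseteq\{1,\dots,n\}$, as follows:

$$S_{2e-1}=\{i:A_{ei}=1\},\qquad S_{2e}=\{i:A_{ei}=-1\}\quad(1\le e\le k),\qquad S_{2k+1}=\{1,\dots,n\}.$$

Besides $T$, the family $\mathcal R$ consists of these rectangles:

1. For each $i\le n$, the whole of row $2i-1$.
2. For each column $c$ and each $i\in S_c$, a *domino* in rows $2i-1,2i$ of that column, and a *bar* in rows $2i,\dots,2i'-1$ of that column. Here $i'$ is the next element of $S_c$, or $n+1$ if there is none.
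3. For each column $c$ and each $i\le n$ outside $S_c$, the two single cells in rows $2i-1$ and $2i$ of that column.
4. For each $e\le k$, the rectangle formed by the cells of the last row in columns $2e-1$ and $2e$.

Let $x_i$ be the weight of row $2i-1$, and put $s_c(i)=\sum_{l\in S_c,\ l\le i}x_l$. We show by induction on $i$ that (13) determines the weights in column $c$.

If $i\in S_c$, the cell in row $2i-1$ receives $x_i$ from its row and $s_c(i-1)$ from the preceding bar, if any. So the domino has weight $1-s_c(i)$. The cell in row $2i$ then forces the new bar to have weight $s_c(i)$. If $i\notin S_c$, the two single cells must have weights $1-x_i-s_c(i)$ and $1-s_c(i)$.

In the last row, column $c$ receives $s_c(n)$ from the bars. The last column thus requires $\sum_i x_i=1$. Columns $2e-1$ and $2e$ require their common rectangle to have weight

$$1-s_{2e-1}(n)=1-s_{2e}(n),$$

which is the $e$th equation of $Ax=0$. So $x\in Q(A)$, and $x$ determines the derivation. Conversely, if $x\in Q(A)$, every sum of distinct coordinates of $x$ lies between 0 and 1. All the weights above are then nonnegative, and they satisfy (13). This proves the first assertion.

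Redundancy is a question of linear feasibility, so it is in P [13]. The construction takes logarithmic space, so it remains to see that deciding whether $Q(A)\ne\emptyset$ is P-hard. We use the standard reduction [14] from evaluating a circuit of NOT and AND gates; we may assume that each AND gate has two distinct inputs. Take nonnegative variables $x_0$ and $x_g$, one for each gate $g$, and impose the following:

- $x_g=x_0$ for a true input, and $x_g=0$ for a false input;
- $x_g+x_p=x_0$ if $g$ is the negation of $p$;
- $x_g\le x_p$, $x_g\le x_q$, and $x_p+x_q\le x_g+x_0$ if $g$ is the conjunction of $p$ and $q$;
- $x_g=x_0$ for the output gate.

With slack variables, this is a homogeneous system with coefficients $0,\pm1$. By induction, the first three conditions make each $x_g$ equal to $x_0$ times the value of $g$. The slack variables are then also multiples of $x_0$. So there is a nonzero nonnegative solution if and only if the output is true. $\square$

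For example, the equations $x_1=x_2$ and $x_{i+2}=x_{i+1}+x_i$ make $Q(A)$ the single point $x_i=F_i/(F_{n+2}-1)$, where the $F_i$ are the Fibonacci numbers. We obtain a redundant pair, in a pseudolattice with $O(n^2)$ elements, whose only derivation has at least $n$ terms and an exponentially small multiplier. By Theorem 1, a redundant pair in a finite lattice always has a derivation with two terms and multipliers 1.

## 7. Some questions

1. If a submodular function on a finite lattice satisfies one instance of (1) with equality, which other instances must it satisfy with equality? Theorem 1 says exactly when there are none. We do not know whether the general question has a combinatorial answer.
2. Which finite partially ordered sets carry confluent operations? Among lattices they are exactly the distributive ones: apply Theorem 4(a) in one direction, and Theorem 4(b) to a representation by sets in the other. We have no description of the rest.

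## References

1. D. M. Topkis, "Minimizing a Submodular Function on a Lattice," *Oper. Res.* **26**, 305–321 (1978).
2. B. L. Dietrich and A. J. Hoffman, "On Greedy Algorithms, Partially Ordered Sets, and Submodular Functions," *IBM J. Res. & Dev.* **47**, 25–30 (2003).
3. J. Kuipers, D. Vermeulen, and M. Voorneveld, "A Generalization of the Shapley–Ichiishi Result," *Int. J. Game Theory* **39**, 585–602 (2010).
4. M. Grabisch and T. Kroupa, "The Cone of Supermodular Games on Finite Distributive Lattices," *Discrete Appl. Math.* **260**, 144–154 (2019).
5. I. Makhlin, "Gröbner Fans of Hibi Ideals, Generalized Hibi Ideals and Flag Varieties," arXiv:2003.02916.
6. H. Hirai and R. Mizutani, "Minimum 0-Extension Problems on Directed Metrics," arXiv:2006.00153.
7. S. D. Promislow and V. R. Young, "Supermodular Functions on Finite Lattices," *Order* **22**, 389–413 (2005).
8. T. Chan, S. Thakor, and A. Grant, "Minimal Characterization of Shannon-Type Inequalities Under Functional Dependence and Full Conditional Independence Structures," *IEEE Trans. Inform. Theory* **65** (2019).
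9. M. Queyranne, F. Spieksma, and F. Tardella, "A General Class of Greedily Solvable Linear Programs," *Math. Oper. Res.* **23**, 892–908 (1998).
10. G. Birkhoff, *Lattice Theory*, 3rd ed., American Mathematical Society, Providence, RI, 1967.
11. N. Reading, "Finite Coxeter Groups and the Weak Order," *Lattice Theory: Special Topics and Applications*, Vol. 2, G. Grätzer and F. Wehrung, Eds., Birkhäuser, Cham, 2016.
12. U. Faigle and B. Peis, "Note on Pseudolattices, Lattices and Submodular Linear Programs," *Discrete Optim.* **5**, 489–500 (2008).
13. L. G. Khachiyan, "A Polynomial Algorithm in Linear Programming," *Soviet Math. Dokl.* **20**, 191–194 (1979).
14. R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*, Oxford University Press, New York, 1995.
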